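# From Filter to Floor: The Exact Convergence Rate of SGD with a Wiener Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with Filter (SGDF) refines momentum with a time-varying Wiener gain. Its published analysis states an $O(\log T/\sqrt T)$ rate for non-convex problems and $O(\sqrt T)$ regret for convex ones. In this paper, we show that both statements fail for all $\beta_1,\beta_2\in(0,1)$, and we determine the true non-convex rate. For a small constant step $\alpha$ and large $T$, the worst-case average squared gradient norm is
$$\Theta\Big(\frac{\Delta}{\alpha T}+L\alpha\sigma^2+\beta_1^2\beta_2(1-\beta_1)\sigma^2\Big),$$
with absolute constants and no bound on gradients or iterates. We then remove the last term in two ways. Under symmetric noise that is mean-square Lipschitz in the parameter, the unmodified method converges at the rate $O(1/\sqrt T)$. Under arbitrary unbiased noise of bounded variance, a closed-loop version with the same memory attains $O(1/\sqrt T)$, and it also has $O(\sqrt T)$ regret.

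## 1. Introduction

A stochastic optimizer must estimate a descent direction from noisy gradients. Momentum does this with a fixed linear filter. Yao et al. [1] proposed SGDF, which interpolates between the momentum and the current gradient using a gain computed from their estimated variances.

The main theorem of [1] states that $\min_{t\le T}\mathbb E|\nabla f(\theta_t)|^2=O(\log T/\sqrt T)$ for steps $\alpha/\sqrt t$, assuming bounded iterates, bounded gradients and unbiased independent noise. The most recent analysis we know of [2] states the same rate for a square-root gain.

However, the gain depends on the same sample that it multiplies. The filter is therefore nonlinear, and it can turn centered noise into a systematic drift. The proof in [1] loses this effect in its final summation, where terms of order $\sum_t\alpha_t$ are bounded by a multiple of $\sum_t\alpha_t^2$. An improved theorem must either quantify the drift or eliminate it. We do both.

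Our contributions are the following:

- We determine the largest possible bias of the filter for all $\beta_1,\beta_2$, up to an absolute factor, and with the exact constant as $\beta_1,\beta_2\to1$ (Theorem 3.3).
- We prove matching, dimension-free upper and lower convergence bounds for SGDF (Theorem 4.2). We also give counterexamples to both convergence theorems of [1] and to the non-convex theorem of [2] (Theorem 4.3).
- We prove the rate $O(1/\sqrt T)$, without a logarithm or bounded gradients, for SGDF under symmetric Lipschitz noise (Theorem 4.4) and for a closed-loop version under general noise (Theorem 4.5).

## 2. Related Works

**Momentum and Filter Methods.** Linear momentum converges at the rate of SGD [3], and the recursion for its estimation error is a standard tool [4]. For smooth objectives and bounded variance, no method has a dimension-free rate better than order $\sigma\sqrt{L\Delta/T}$ [5]. SGDF combines momentum with the variance estimate of AdaBelief [6]. With a constant gain it would be quasi-hyperbolic momentum [7], which is linear.

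**Bias of Nonlinear Updates.** Reddi et al. [8] used rare large gradients to make Adam fail. Dereich et al. [9] showed that symmetry characterizes the convergence of Adam on quadratics with two-valued data. For clipping, Chen et al. [10] identified the role of symmetry, and Koloskova et al. [11] found the tight error floor. Our Bernoulli example follows this line of work. Those results do not cover SGDF, whose nonlinearity acts on the deviation from the momentum at a scale set by past samples.

**Feedback and Averaging.** Error feedback is a standard remedy for biased updates [12]. Nikdan et al. [13] inject quantization errors into the momentum buffer. Our closed-loop method applies their injection rule to the filter correction. That correction depends on the buffer itself, so we must also prove that the loop is stable. Theorem 4.4 uses the Poisson-equation method of stochastic approximation [14, 15].

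## 3. The Gradient Filtering Dilemma

Operations on vectors are element-wise, and $|\cdot|$ is the Euclidean norm. For $\beta_1,\beta_2\in[0,1)$, set
$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad c=\frac{1-\beta_1}{1+\beta_1},\qquad \rho^2=\beta_1^2\beta_2\,c(1+c).$$
Then $\rho^2\le a$, and $\rho^2$ is within a factor $2$ of $\beta_1^2\beta_2(1-\beta_1)$. We first isolate the filter from the optimizer and from its start-up corrections.

**Definition 3.1.** Let $\Phi(S,r)=2S^2r/(S^2+r^2)$, with $\Phi(0,0)=0$. The *steady filter* starts from $\mu_0=S_0=0$ and maps inputs $\zeta_t$ to outputs $U_t$ by
$$\mu_t=\beta_1\mu_{t-1}+a\zeta_t,\qquad S_t=\sqrt{\beta_2S_{t-1}^2+b(\zeta_t-\mu_t)^2},\qquad U_t=\mu_t+\Phi(\sqrt c\,S_t,\zeta_t-\mu_t).$$
A *unit noise* is a uniformly bounded scalar martingale difference sequence with conditional variance at most $1$. It has *bias at least $B$* if, for some block length $M$,
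$$\liminf_{j\to\infty}\frac1M\sum_{t=jM+1}^{(j+1)M}\mathbb EU_t\ge B.$$

**Lemma 3.2.** For $S\ge0$, the function $\Phi$ is odd in $r$ and $2$-Lipschitz in each argument. It satisfies $|\Phi|\le S$, and $\Phi=\varphi r$ for some $\varphi\in[0,2]$. For $A,e\ge0$,
$$\Phi\big(\sqrt{A+er^2},r\big)=\frac{2e}{1+e}\,r+\frac{2Ar}{(1+e)(A+(1+e)r^2)},$$
and the last term is at most $\sqrt A$ in absolute value.

The first term is linear in $r$. Only the second can create a bias, and the next theorem measures it.

**Theorem 3.3 (Bias of the filter).** Let $\beta_1,\beta_2\in(0,1)$. Every unit noise satisfies $|\mathbb EU_t|\le\rho$. Conversely, there is an absolute constant $\nu_0>0$ such that:

1. Some unit noise has bias at least $\nu_0\rho$.
2. For each $\nu<1$, some unit noise has bias at least $\nu\rho$ once $\beta_1,\beta_2$ are close enough to $1$.
3. Some i.i.d. two-valued unit noise has positive bias. This bias can be made at least $\nu_0\rho$ if $1-\nu_0\le\beta_1\le\beta_2$.

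As $\beta_1,\beta_2\to1$ we have $\rho^2\sim c$, which is the stationary variance of $\mu_t$ under noise of variance $1$. In this limit, the worst-case squared bias equals the entire variance of the momentum that the filter is meant to refine. The proofs for this section are in Appendix A.

## 4. Method

### 4.1 SGDF and Its Closed-Loop Form

In both algorithms $m_0=s_0=0$, the gradient $g_t$ is sampled at $\theta_t$, and $\theta_{t+1}=\theta_t-\alpha_t\hat g_t$.

**Algorithm 1 (SGDF [1]).** With $c_t=c(1-\beta_1^{2t})/(1-\beta_2^t)$,
$$m_t=\beta_1m_{t-1}+ag_t,\qquad s_t=\beta_2s_{t-1}+b(g_t-m_t)^2,$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat s_t=c_ts_t,\qquad \hat g_t=\hat m_t+\Phi\big(\sqrt{\hat s_t},\,g_t-\hat m_t\big).$$

The last term is $2K_t(g_t-\hat m_t)$ in the notation of [1]. The square-root gain of [2] replaces $\Phi$ by $\Phi_{\epsilon_0}(S,r)=Sr/\sqrt{S^2+r^2+\epsilon_0}$, where $\epsilon_0\ge0$.

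**Algorithm 2 (Closed-loop SGDF).** For $\beta_1\in(0,1)$,
$$\tilde m_t=\beta_1m_{t-1}+ag_t,\qquad r_t=g_t-\tilde m_t,\qquad s_t=\beta_2s_{t-1}+br_t^2,$$
$$u_t=\Phi(\sqrt{cs_t},r_t),\qquad \hat g_t=\tilde m_t+u_t,\qquad m_t=\tilde m_t-\frac a{\beta_1}u_t.$$

Algorithm 2 drops the start-up corrections and deducts each filter correction from the momentum. It needs no additional buffer or hyperparameter.

### 4.2 Convex and Non-convex Convergence Analysis

**Assumption 4.1.**

- The function $f$ is $L$-smooth with finite infimum $f^*$, and $\theta_1$ is deterministic.
- Given the past, $\zeta_t=g_t-\nabla f(\theta_t)$ has mean zero and second moment at most $\sigma^2$.
- The steps are deterministic, positive and non-increasing, and $f(\theta_1)-f^*\le\Delta$. If the steps are not constant, then $\mathbb Ef(\theta_t)-f^*\le\Delta$ for all $t$.

The bounded-iterate condition $|\theta_t-\theta^*|\le D$ of [1, 2] implies the last requirement with $\Delta=LD^2/2$. Write
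$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E|\nabla f(\theta_t)|^2,\qquad \bar\alpha_T=\frac1T\sum_{t=1}^T\alpha_t,\qquad \varepsilon_T=\frac{\Delta}{\alpha_TT}+L\bar\alpha_T\sigma^2+\frac{\sigma^2\log(2/a)}T.$$
The average $\mathcal G_T$ dominates the minimum used in [1, 2]. For $\alpha_t=\alpha/\sqrt t$ we have $\varepsilon_T=O(1/\sqrt T)$.

**Theorem 4.2 (Exact non-convex rate).** Let $\tau=1/a+1+\log(2/b)$. There are absolute constants $\eta_0,C>0$ such that the following holds for Algorithm 1 under Assumption 4.1, whenever $L\alpha_1\tau\le\eta_0$.

1. For every $T\ge1$,
$$\mathcal G_T\le2\rho^2\sigma^2+C\varepsilon_T.$$
If $\alpha_t=\alpha/\sqrt t$, then also $\limsup_T\mathcal G_T\le\rho^2\sigma^2$.
2. If $\alpha_t=\alpha$ and $T\ge T_0(L\alpha,\beta_1,\beta_2)$, the supremum over all problems with the given $L,\Delta,\sigma$ satisfies, with absolute constants,
$$\sup\mathcal G_T=\Theta\Big(\frac\Delta{\alpha T}+L\alpha\sigma^2+\beta_1^2\beta_2(1-\beta_1)\sigma^2\Big).$$

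For example, fix $\beta_2$ and take $\alpha=\sqrt{\Delta/(L\sigma^2T)}$ and $1-\beta_1=2L\alpha/\eta_0$. For large $T$, part 1 gives the minimax order $\sigma\sqrt{L\Delta/T}$. With fixed $\beta_1,\beta_2$, decreasing the step does not remove the floor. Below, $R(T)=\sum_{t\le T}(f_t(\theta_t)-f_t(\theta^*))$ is the regret.

**Theorem 4.3 (Non-convergence).** Let $\beta_1,\beta_2\in(0,1)$ and $\alpha_t=\alpha/\sqrt t$, with any $\alpha>0$. Run Algorithm 1 on $f(\theta)=L\theta^2/2$, with $\zeta_t$ equal to $\sigma$ times a unit noise of bias at least $B>0$. Then the iterates are uniformly bounded and
$$\liminf_{t\to\infty}\mathbb Ef'(\theta_t)^2\ge B^2\sigma^2.$$
Moreover, there are problems satisfying the respective hypotheses of [1] with $\inf_t\mathbb E|\nabla f(\theta_t)|^2>0$ and with $\mathbb ER(T)=\Omega(T)$. The first failure also occurs for the square-root gain of [2], for every $\epsilon_0\ge0$.

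Together, the last three theorems show that for small $\alpha$ the worst-case floor is $(1+o(1))(1-\beta_1)\sigma^2/2$ as $\beta_1,\beta_2\to1$. We now give two settings in which it disappears.

**Theorem 4.4 (Convergence under symmetric noise).** In addition to Assumption 4.1, let $\zeta_t=\zeta(\theta_t,\xi_t)$ with $\xi_t$ i.i.d. Suppose that for all $\theta,\theta'$,
$$\mathbb E\zeta(\theta,\xi)=0,\qquad\mathbb E|\zeta(\theta,\xi)|^2\le\sigma^2,\qquad \mathbb E|\zeta(\theta,\xi)-\zeta(\theta',\xi)|^2\le L^2|\theta-\theta'|^2.$$
For the steady filter with inputs $\zeta(\theta,\xi_t)$, the limit $B(\theta)=\lim_t\mathbb EU_t$ exists. There are $\eta_1,C_1>0$, depending only on $\beta_1,\beta_2$, such that Algorithm 1 with $L\alpha_1\le\eta_1$ satisfies
$$\mathcal G_T\le2\sup_\theta|B(\theta)|^2+C_1\varepsilon_T.$$
If each coordinate of $\zeta(\theta,\xi)$ is symmetric about zero, then $B\equiv0$, and steps $\alpha/\sqrt t$ give $\mathcal G_T=O(1/\sqrt T)$.

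This covers the Gaussian noise model that motivates SGDF, which the bounded-gradient hypothesis of [1, 2] excludes.

**Theorem 4.5 (Convergence of the closed loop).** Run Algorithm 2 with any $\beta_1\in(0,1)$ and $\beta_2\in[0,1)$.

1. Let the $f_t$ be convex, with $g_t\in\partial f_t(\theta_t)$, $|g_t|\le G_*$, $|\theta_t-\theta^*|\le D$ and $\alpha_t=\alpha/\sqrt t$. Then
$$R(T)\le\Big(\frac{D^2}{2\alpha}+\frac{100\alpha G_*^2}{1-\beta_1}\Big)\sqrt T.$$
2. Under Assumption 4.1 with $L\alpha_1\le a/100$,
$$\mathcal G_T\le\frac{2\Delta}{\alpha_TT}+\frac{100L\bar\alpha_T\sigma^2}{1-\beta_1}.$$
If $|g_t|\le G_*$ and $\alpha_t=\alpha/\sqrt t$, no restriction on $\alpha$ is needed, and $\mathcal G_T\le(\Delta/\alpha+100L\alpha G_*^2/a)/\sqrt T$.

The proofs for this section are in Appendices B–E.

## 5. Limitations and Future Work

The lower bound that matches for every $(\beta_1,\beta_2)$ uses noise whose law depends on the past, and its absolute constant is very small. For i.i.d. noise we prove a positive floor for all parameters, but its order only for $\beta_2\ge\beta_1$ near $1$. We do not address the convex theorem of [2], which lets the exponent of the gain tend to zero. Large steps and generalized smoothness are not covered, and we have not tested Algorithm 2 experimentally.

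## 6. Conclusion

The worst-case rate of SGDF is the rate of SGD plus a floor of order $\beta_1^2\beta_2(1-\beta_1)\sigma^2$. Symmetric Lipschitz noise removes the floor, and so does feeding the filter correction back into the momentum. In both cases the rate is $O(1/\sqrt T)$.

## A. Bias of the Filter (Section 3 in main paper)

### A.1 Reduction and upper bound

*Proof of Lemma 3.2.* The derivatives
$$\partial_r\Phi=\frac{2S^2(S^2-r^2)}{(S^2+r^2)^2},\qquad \partial_S\Phi=\frac{4Sr^3}{(S^2+r^2)^2}$$
are bounded by $2$ in absolute value. The identity follows by taking a common denominator. The two size bounds follow from $2|xy|\le x^2+y^2$. ∎

Apply the lemma with $A=c\beta_2S_{t-1}^2$ and $e=cb$. This gives
$$U_t=\mu_t+\ell(\zeta_t-\mu_t)+w_t,\qquad \ell=\frac{2cb}{1+cb}\in[0,1],\qquad |w_t|^2\le c\beta_2|S_{t-1}|^2.\tag{1}$$
Note that $\zeta_t-\mu_t=\beta_1(\zeta_t-\mu_{t-1})$. For martingale differences of variance at most $\sigma^2$, orthogonality gives
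$$\mathbb E|\mu_t|^2\le c\sigma^2,\qquad \mathbb E|\zeta_t-\mu_t|^2\le\beta_1^2(1+c)\sigma^2,\qquad \mathbb E|w_t|^2\le\rho^2\sigma^2.\tag{2}$$
Since $\mathbb EU_t=\mathbb Ew_t$, the upper bound of Theorem 3.3 follows.

For the lower bounds, put $v_0=0$ and
$$y_t=\zeta_t-\mu_{t-1},\quad v_t=\beta_2v_{t-1}+by_t^2,\quad \kappa^2=\frac{c\beta_2}{1+cb},\quad h_t=\kappa\sqrt{v_{t-1}},\quad \psi_t=\Phi(h_t,y_t).$$
Then $\kappa^2\le c\le a$ and $w_t=\beta_1\psi_t/(1+cb)$. The ratio of $\beta_1\kappa/(1+cb)$ to $\rho$ lies in $[1/4,1]$ and tends to $1$ as $\beta_1\to1$. It therefore suffices to bound the block averages of $\mathbb E\psi_t/\kappa$ from below.

### A.2 Independent noise (part 3)

Let $\zeta_t=p-X_t$, where the $X_t$ are i.i.d. Bernoulli$(p)$ and $p\le1/32$. Then $\mu_t\in[p-1,p]$, so $|y_t|\le1$ and $h_t\le1$. Also $\mathbb Ev_t\le2p$, and $\mathbb P(\mu_t<-1/4)\le16cp\le1/2$.

If $X_t=0$, then $\psi_t\ge0$. The outcome $X_t=1$ contributes at least $-p\,\mathbb Eh_t\ge-p\kappa\sqrt{2p}$ to $\mathbb E\psi_t$.

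For $t\ge2$, the event $\{\mu_{t-2}\ge-1/4,\ X_{t-1}=1,\ X_t=0\}$ has probability at least $p/4$. On it, $y_{t-1}\le-1/2$ and $y_t\ge a$, so $\psi_t\ge ah_t^2\ge\kappa^2ab/4$. Hence
$$\mathbb E\psi_t\ge p\kappa\big(\kappa ab/16-\sqrt{2p}\big).\tag{3}$$
Choose $\sqrt{2p}=\kappa ab/256$ and divide the noise by $\sqrt p$. The filter is positively homogeneous, so the resulting unit noise satisfies
$$\mathbb E\psi_t\ge\kappa^3a^2b^2/12000>0.\tag{4}$$

Now suppose $b\le a\le1/200$, and take $p=a$ instead. Define
$$I_t=\sum_{k\le t}a\beta_1^{t-k}X_k,\qquad W_t=\sum_{k\le t}b\beta_2^{t-k}X_k.$$
Both means tend to $a$, and both variances are at most $a^2$. The Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ shows that, for large $t$, each is at least $a/3$ with probability at least $1/10$. Increasing events of independent variables are positively correlated (Harris's inequality), so both bounds hold with probability at least $1/100$.

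Let $W_t'$ be the part of $W_t$ coming from indices with $\mu_{k-1}<-1/4$. Then $v_t\ge(W_t-W_t')/4$ and $\mathbb EW_t'\le16a^3$. By Markov's inequality, the events $W_t'>a/6$ and $I_t>400a$ each have probability at most $1/400$. Thus, with probability at least $1/200$, we have $I_t\in[a/3,400a]$ and $v_t\ge a/24$.

If also $X_{t+1}=0$, then $y_{t+1}=I_t+a\beta_1^t\in[a/3,401a]$. Since $\kappa^2\ge a/8$, we have $h_{t+1}^2\ge a^2/192$. Therefore
$$\mathbb E\psi_{t+1}\ge c'a-\sqrt2\,a^2$$
for an absolute $c'>0$. For small $a$, dividing the noise by $\sqrt a$ gives $\mathbb E\psi_{t+1}\ge c'\kappa/2$. ∎

### A.3 All parameters (part 1)

Declare each step *active* or *idle* in advance, and choose the noise by the first applicable rule:

- If $t$ is idle or $|\mu_{t-1}|>1/2$, set $\zeta_t=0$.
- If step $t-1$ was a probe, set $\zeta_t=\pm1$ with equal probabilities.
- Otherwise call $t$ a *probe*. With $z_t=\mu_{t-1}+h_t$, set $\zeta_t=z_t$ with probability $1/2$, and $\zeta_t=\pm1$ with probabilities $(1\mp z_t)/4$.

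As long as $h_t\le1/2$, which holds inductively in both uses below, this is a unit noise with values in $[-1,1]$.

If $|\mu_{t-1}|\le1/2<|\mu_t|$, then $|\mu_{t+1}|\le\beta_1(\beta_1/2+a)\le1/2$. So $|\mu_t|$ never exceeds $1/2$ twice in a row, and any three consecutive active steps contain a probe. Probes are never consecutive.

At an active step, $|y_t|\ge1/2$ unless a probe selects $z_t$, in which case $\psi_t=h_t$. Since $|\psi_t|\le2h_t^2/|y_t|$, every active step satisfies
$$\mathbb E[\psi_t\mid\text{past}]\ge\tfrac12h_t\mathbf 1\{t\text{ is a probe}\}-4h_t^2.\tag{5}$$

Fix absolute constants as follows: $\kappa_0=1/600$, a multiple $N$ of $3$ with $\sqrt N\ge1152/\kappa_0^2$, and an integer $M$ with $\sqrt M\ge4608N$.

**Case 1: $\kappa\le\kappa_0$.** Make every step active. Since $v_t\le4$, we have $h_t\le2\kappa\le1/2$. At a probe $t$, we have $|y_{t-1}|\ge1/2$, and the same holds for one step in each earlier pair. Hence, for large $t$,
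$$v_{t-1}\ge\frac b4\sum_{0\le j<\lfloor t/2\rfloor}\beta_2^{2j}\ge\frac19.$$
By (5), every late block of three steps contributes at least $\kappa/6-48\kappa^2\ge\kappa/12$.

**Case 2: $\kappa>\kappa_0$ and $b\le1/(4M)$.** Here $a>\kappa_0^2$. In each block of length $M$, make the first $N$ steps active and the rest idle. During the idle steps, $y_t=-\mu_{t-1}$ decays with ratio $\beta_1$. The sum of $y_t^2$ over a block therefore lies between $1/4$ and $4N+1/a\le5N$.

We have $bM/2\le1-\beta_2^M\le bM$ and $\beta_2^{2M}\ge1/2$. Summing over past blocks gives
$$v_t\le5Nb\Big(1+\frac1{1-\beta_2^M}\Big)\le\frac{12N}M,\qquad v_t\ge\frac{b\beta_2^{2M}}{4(1-\beta_2^M)}-o(1)\ge\frac1{9M},$$
the second for large $t$. Thus $h_t\le\bar h:=4\kappa\sqrt{N/M}\le1/2$ always, and $h_t\ge\kappa/(3\sqrt M)$ eventually.

On idle steps, $|\psi_t|\le2\min(|y_t|,\bar h^2/|y_t|)$. Summing two geometric series bounds their total in one block by $4\bar h/a$. By (5), a late block contributes at least
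$$\frac{\kappa N}{18\sqrt M}-4N\bar h^2-\frac{4\bar h}a=\frac{\kappa N}{\sqrt M}\Big(\frac1{18}-\frac{64\kappa N}{\sqrt M}-\frac{16}{a\sqrt N}\Big)\ge\frac{\kappa N}{36\sqrt M}.$$

**Case 3: $\kappa>\kappa_0$ and $b>1/(4M)$.** Now $\kappa$, $a$ and $b$ are bounded below by absolute constants, so (4) suffices. ∎

### A.4 The sharp constant (part 2)

Fix $p\in(0,1/2)$. Let $z_t=\mu_{t-1}+h_t$ and $z_t'=z_t\mathbf 1\{z_t^2\le p\}$. Set $\zeta_t=z_t'$ with probability $1-p$. With probability $p/2$ for each sign, set
$$\zeta_t=-\frac{1-p}pz_t'\pm\sqrt{\frac{1-(1-p)z_t'^2/p}{p}}.$$
The conditional mean is $0$, the conditional variance is exactly $1$, and $|\zeta_t|\le2/\sqrt p$. Since $|\psi_t|\le h_t$,
$$\mathbb E[\psi_t\mid\text{past}]\ge(1-2p)h_t-2h_t\mathbf 1\{z_t^2>p\}.$$
From $\mathbb Eh_t^2\le2\kappa^2\le 2c$ and $\mathbb E\mu_t^2\le c$ we get
$$\mathbb Eh_t\mathbf 1\{z_t^2>p\}\le\mathbb Eh_t|z_t|/\sqrt p\le4\kappa\sqrt{c/p}.$$

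Next, $y_t^2\le16/p$ and $\mathbb E[y_t^2\mid\text{past}]\ge1$. So $v_t$ is at least $1-\beta_2^t$ plus a weighted sum of martingale differences whose $L^2$ norm is at most $16\sqrt b/p$. Using $\sqrt v\ge\min(v,1)$, we obtain
$$\liminf_t\mathbb E\psi_t/\kappa\ge1-2p-16\sqrt b/p-8\sqrt{c/p}.$$
Take $p$ small, and then $b$ and $c$ small. ∎

## B. Non-convex Upper Bound (Theorem 4.2(1) in main paper)

Write $\|X\|_2^2=\mathbb E|X|^2$, $\bar{\mathbb E}X_t=T^{-1}\sum_{t\le T}\mathbb EX_t$, and $\|X\|_T^2=\bar{\mathbb E}|X_t|^2$. The symbol $\lesssim$ hides absolute constants. Put $G_t=\nabla f(\theta_t)$, $\eta=L\alpha_1\tau\le1$, $\varepsilon=\varepsilon_T$, and
$$Q=\|G\|_T,\qquad J^2=\bar{\mathbb E}\frac{L\alpha_t}a|\hat g_t|^2,\qquad P^2=\bar{\mathbb E}\frac{L\alpha_t}a|G_t|^2\le\eta Q^2,\qquad Z=P+\sqrt\varepsilon.$$
These are finite by induction, since $|\hat g_t|\le|\hat m_t|+2|g_t|$. Let $\mu_t,S_t,U_t$ denote the steady filter driven by the actual noise $\zeta_t$.

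**Start-up weights.** Let $a_t=a/(1-\beta_1^t)$ and $b_t=b/(1-\beta_2^t)$. By the AM–GM inequality,
$$a_t-a=\beta_1^ta_t=\frac{\beta_1^t}{1+\beta_1+\dots+\beta_1^{t-1}}\le\frac{\beta_1^{t/2}}t.$$
Hence $\sum_t(a_t-a)\le\log(2/a)$, and likewise for $b_t$. With $\Lambda=1+\log(2/b)$, it follows that
$$\bar{\mathbb E}\frac{L\alpha_t}aa_t\sigma^2\le\varepsilon,\qquad \sum_{t>k}b_t\beta_2^{t-k}\le\Lambda,\qquad \sum_{k<t}b_t\beta_2^{t-k}=1-b_t\le\beta_2.\tag{6}$$

**Gradient drift.** Let $\delta_1=G_1$, $\delta_t=G_t-G_{t-1}$ for $t\ge2$, and $\pi_t=\sum_{j\le t}\beta_1^{t-j}|\delta_j|$. We have $|G_1|^2\le2L\Delta$ and $|\delta_{t+1}|\le L\alpha_t|\hat g_t|$. Treating $j=1$ separately and applying Young's convolution inequality to the rest gives
$$\|\pi\|_T\le\sqrt{2L\Delta/(aT)}+J\sqrt{L\alpha_1/a}.$$
Since $1+a\Lambda=a\tau$,
$$(1+a\Lambda)\|\pi\|_T^2\le4\eta(\varepsilon+J^2).\tag{7}$$

Write $\hat m_t=G_t+d_t+n_t$, where $n_t=\sum_{k\le t}a_t\beta_1^{t-k}\zeta_k$. The weights sum to $1$, so $\|n_t\|_2^2\le a_t\sigma^2$. Also $d_1=0$ and $d_t=(1-a_t)(d_{t-1}-\delta_t)$, so $|d_t|\le\pi_t$.

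Since $G_t+d_t$ is an average of $G_1,\dots,G_t$, we have $\beta_1^t|G_t+d_t|\le\pi_t$. Consequently
$$\|\beta_1^t\hat m_t\|_T\le\|\pi\|_T+\sqrt\varepsilon.\tag{8}$$
Finally, $q_t:=g_t-m_t$ equals $\zeta_t-\mu_t+q_t'$, where $q_0'=0$ and $q_t'=\beta_1(q_{t-1}'+\delta_t)$. Thus $|q_t'|\le\pi_t$.

**Splitting the estimator.** We have $\hat s_t=A_t+e_tq_t^2$, with
$$e_t=c_tb\le c,\qquad 0\le A_t\le c\sum_{k<t}b_t\beta_2^{t-k}q_k^2.$$
The vectors $q_t$ and $g_t-\hat m_t$ differ by $\beta_1^t\hat m_t$. Replacing the first by the second in $\hat s_t$ therefore changes $\Phi$ by at most $2\beta_1^t|\hat m_t|$. Lemma 3.2 now gives
$$\hat g_t=G_t+(1-\ell_t)n_t+\ell_t\zeta_t+R_t,\qquad |R_t|\le\pi_t+|\sqrt{A_t}|+2\beta_1^t|\hat m_t|,\tag{9}$$
where $\ell_t=2e_t/(1+e_t)\in[0,a]$ is deterministic.

By Minkowski's inequality, (2) and (6), we have $\|R_t\|_2\le\rho\sigma+\chi_t$, with
$$\chi_t=\|\pi_t\|_2+\Big(c\sum_{k<t}b_t\beta_2^{t-k}\,\mathbb E\pi_k^2\Big)^{1/2}+2\beta_1^t\|\hat m_t\|_2.$$
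From (6)–(8), $\|\chi\|_T^2\lesssim\eta J^2+\varepsilon$.

Since $\ell_t^2\le a_t$ and $\rho^2\le a_t$, equation (9) gives $\|\hat g_t\|_2^2\lesssim\|G_t\|_2^2+a_t\sigma^2+\chi_t^2$. Hence $J^2\lesssim P^2+\varepsilon+\eta J^2$. For small $\eta_0$, we conclude that
$$J+\|\chi\|_T\lesssim Z,\qquad \|\pi\|_T\lesssim\sqrt\eta\,Z.\tag{10}$$

**Correlation with past noise.** Let $C_t=\mathbb E\langle G_t,n_t\rangle$. Then $C_1=0$ and
$$C_t=(1-a_t)\big(C_{t-1}+\mathbb E\langle\delta_t,n_{t-1}\rangle\big).$$
Summing this recursion and using (6),
$$\frac1T\sum_{t\le T}|C_t|\le\frac1T\sum_{t\le T}\frac{L\alpha_t}a\|\hat g_t\|_2\sqrt{a_t}\,\sigma\le J\sqrt\varepsilon.\tag{11}$$

**Summing the descent inequality.** Smoothness and the usual summation by parts give
$$\bar{\mathbb E}\langle G_t,\hat g_t\rangle\le\frac\Delta{\alpha_TT}+\frac{aJ^2}2\lesssim Z^2.\tag{12}$$
Insert (9) and use (10) and (11). This yields $Q^2\le(\rho\sigma+CZ)Q+CZ^2$, so
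$$Q\le\rho\sigma+C'(P+\sqrt\varepsilon).$$
Since $P\le\sqrt{\eta_0}\,Q$, a small enough $\eta_0$ gives $Q^2\le2\rho^2\sigma^2+C''\varepsilon$.

If $\alpha_t=\alpha/\sqrt t$, then $\mathbb E|G_t|^2\le2L\Delta$ implies $P\to0$. Hence $\limsup_TQ\le\rho\sigma$. ∎

## C. Lower Bounds (Theorems 4.2(2) and 4.3 in main paper)

**Lemma C.1.** Let $\omega_t=\hat g_t-G_t-U_t$ and $\bar\pi_t^2=\sum_{k\le t}b\beta_2^{t-k}\pi_k^2$. Then $\|\bar\pi\|_T\le\|\pi\|_T$ and
$$|\omega_t|\le3\pi_t+2\bar\pi_t+3\beta_1^t|\hat m_t|+2|\sqrt{c_t}-\sqrt c|\,(|S_t|+\bar\pi_t).$$

*Proof.* The first claim follows by exchanging the sums. For the second, note that $\hat m_t-G_t-\mu_t=\beta_1^t\hat m_t-q_t'$. The second arguments of $\Phi$ in $\hat g_t$ and in $U_t$ differ by the negative of this vector. The triangle inequality in $\ell^2$ gives $|\sqrt{s_t}-S_t|\le\bar\pi_t$. Now use that $\Phi$ is $2$-Lipschitz in each argument. ∎

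The factor $|\sqrt{c_t}-\sqrt c|$ decays geometrically.

**Lemma C.2.** Let $f(\theta)=L\theta^2/2$ and let the noise be uniformly bounded. If $\lambda_t:=L\alpha_t\le a/8$ for all large $t$, then $G_t$ and $\hat g_t$ are uniformly bounded.

*Proof.* For some $\varphi_t\in[0,2]$ we have $\hat g_t-G_t=(1-\varphi_t)(d_t+n_t)+\varphi_t\zeta_t$. Suppose that $R$ bounds the noise, $|G_t|\le4R$, $|d_t|\le R$ and $\lambda_t\le a/8$. Then $|\hat g_t-G_t|\le4R$, so
$$|G_{t+1}|\le(1-\lambda_t)4R+4\lambda_tR=4R,\qquad |d_{t+1}|\le\beta_1R+8\lambda_tR\le R.$$
Choose a deterministic $R$ large enough to cover the finitely many earlier steps. ∎

### C.1 Proof of Theorem 4.3

By Lemma C.2, $\delta_t\to0$ uniformly over sample paths. By Lemma C.1, so does $\omega_t$. Thus
$$\mathbb EG_{t+1}=\mathbb EG_t-\lambda_t\big(\mathbb EG_t+\mathbb EU_t+o(1)\big).$$
Let $M$ be the block length of the noise, and put $x_j=\mathbb EG_{jM+1}+B\sigma$. Within a block, $\mathbb EG_t$ changes by $o(1)$ and $\lambda_t$ changes by a factor $1+o(1)$. Hence
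$$x_{j+1}\le(1-M\lambda_{jM+1})x_j+o(\lambda_{jM+1}).$$
Since $\sum_j\lambda_{jM+1}=\infty$, we get $\limsup_t\mathbb EG_t\le-B\sigma$. Jensen's inequality proves the first claim.

**Regret.** Use the i.i.d. noise of Theorem 3.3(3). Extend $f$ affinely outside an interval containing $0$ and all iterates, and set $f_t(\theta)=f(\theta)+\zeta_t\theta$. These losses are convex with globally bounded gradients. Against $\theta^*=0$, we have $\mathbb ER(T)=\sum_{t\le T}\mathbb EG_t^2/(2L)=\Omega(T)$.

**Minimum over time.** It remains to exclude $\mathbb E|G_t|^2=0$ at a finite time. Add a second quadratic coordinate with a nonzero initial value and independent i.i.d. noise uniform on $[-1,1]$. In this coordinate $\hat g_1=g_1$. For $t\ge2$, given the past, $\hat g_t$ is an analytic and unbounded function of $g_t$ on each side of the point where $g_t=\hat m_t$. So $\hat g_t$ has a non-atomic conditional law, and $\mathbb E|G_{t+1}|^2>0$. Together with the positive lower limit, this gives $\inf_t\mathbb E|G_t|^2>0$.

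**The square-root gain.** The function $\Phi_{\epsilon_0}$ is $1$-Lipschitz in each argument and equals $\varphi r$ with $\varphi\in[0,1]$. The arguments above therefore apply once its steady filter has positive bias.

First let $\epsilon_0=0$. Put $r=\beta_1y_t$, $K=cS_t^2/(cS_t^2+r^2)$ and $k=cb/(1+cb)\le K$. By (1), $w_t=2(K-k)r$. The mean of the new output equals the mean of $w_t'=(\sqrt K-\sqrt k)r$. From
$$\tfrac12(K-k)\le\sqrt K-\sqrt k\le\sqrt{K-k},\qquad K-k=\frac{h_t^2}{(1+cb)(h_t^2+y_t^2)},$$
we get $|w_t'|\le\beta_1h_t$, and $w_t'\ge\beta_1\psi_t/8$ when $y_t\ge0$. The proof of (3) then gives
$$\mathbb Ew_t'\ge\beta_1p\kappa\big(\kappa ab/128-\sqrt{2p}\big),$$
which is positive for $\sqrt{2p}=\kappa ab/256$.

For $\epsilon_0>0$, differentiating in $\sqrt{\epsilon_0}$ shows that $|\Phi_{\epsilon_0}-\Phi_0|\le\sqrt{\epsilon_0}$. Multiplying the noise by a large constant therefore keeps the bias positive. ∎

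### C.2 Proof of Theorem 4.2(2)

Let $\lambda=L\alpha\le\eta a$. The upper bound follows from part 1 once $T\ge\log(2/a)/\lambda$. For the lower bound, it suffices to attain each of the three terms separately.

**The initial gap.** Let $\gamma^2=\Delta/(2\alpha T)$. Take $f(\theta)=L\theta^2/2$ for $|\theta|\le\gamma/L$, extended affinely. Use no noise, and start at $\theta_1=\gamma/L+\alpha\gamma T$. Then $f(\theta_1)\le\Delta$ if $\lambda T\ge1/2$. For all $t\le T$ we have $\hat g_t=g_t=\gamma$, so $\mathcal G_T=\Delta/(2\alpha T)$.

For the other two terms, assume $\sigma>0$. Take $f(\theta)=L\theta^2/2$, $\theta_1=0$, and $\sigma$ times a unit noise. The law of $G_t/\sigma$ does not depend on $\sigma$, and depends on $L,\alpha$ only through $\lambda$. Apply Lemmas C.1 and C.2, and (10) with $\Delta=0$. As $T\to\infty$,
$$\|\omega\|_T\le5\|\pi\|_T+o(\sigma)\le C\sqrt\eta\,(Q+\sqrt\lambda\,\sigma)+o(\sigma).\tag{13}$$

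**The floor.** If $\rho>0$, use the noise of Theorem 3.3(1), and otherwise use zero noise. Call the resulting norm $Q_1$. Since $\bar{\mathbb E}\hat g_t=-\mathbb EG_{T+1}/(\lambda T)\to0$, averaging the identity $\hat g_t=G_t+U_t+\omega_t$ gives
$$\nu_0\rho\sigma\le CQ_1+C\sqrt{\eta\lambda}\,\sigma+o(\sigma).\tag{14}$$

**The variance term.** Use i.i.d. signs $\zeta_t=\pm\sigma$, and call the resulting norm $Q_2$. Set
$$Y_t=G_t-\lambda(1-\ell)\frac{\beta_1}a\mu_{t-1},\qquad F_t=G_t+w_t+\omega_t.$$
By (1) and the identity $\zeta_t-\mu_t=(\beta_1/a)(\mu_t-\mu_{t-1})$, we have $Y_{t+1}=Y_t-\lambda(\zeta_t+F_t)$. The variable $Y_t$ is bounded and determined by the past. Squaring and averaging therefore gives
$$\lambda\|\zeta+F\|_T^2=2\bar{\mathbb E}Y_tF_t+o(\sigma^2).$$
It follows that $\sqrt\lambda\,\sigma\le\|Y\|_T+2\|F\|_T+o(\sigma)$. By (2), $\|Y\|_T\le Q_2+\sqrt{\eta\lambda}\,\sigma$ and $\|w\|_T\le\rho\sigma$. With (13), this yields
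$$\sqrt\lambda\,\sigma\le CQ_2+2\rho\sigma+C\sqrt{\eta\lambda}\,\sigma+o(\sigma).\tag{15}$$

Substitute (14) into (15). For a small absolute $\eta_0$ and $T\ge T_0(\lambda,\beta_1,\beta_2)$, the terms $\sqrt{\eta\lambda}\,\sigma$ and $o(\sigma)$ are absorbed on the left. Thus $\sqrt\lambda\,\sigma\lesssim\max(Q_1,Q_2)$. Then (14) gives $\rho\sigma\lesssim\max(Q_1,Q_2)$. ∎

## D. Symmetric Noise (Theorem 4.4 in main paper)

In this appendix, $C$ depends only on $\beta_1,\beta_2$. Let $z=(\mu,S)$ be the state of the steady filter, now with an arbitrary initial value.

**Forgetting.** Two runs of the filter satisfy
$$|\mu_n-\mu_n'|\le\beta_1|\mu_{n-1}-\mu_{n-1}'|+|\zeta_n-\zeta_n'|,$$
$$|S_n-S_n'|\le\sqrt{\beta_2}\,|S_{n-1}-S_{n-1}'|+|\zeta_n-\zeta_n'|+|\mu_n-\mu_n'|.$$
Fix $\vartheta\in(\max(\beta_1,\sqrt{\beta_2}),1)$. Since $\Phi$ is Lipschitz,
$$|U_n-U_n'|\le C\vartheta^n|z_0-z_0'|+C\sum_{k\le n}\vartheta^{n-k}|\zeta_k-\zeta_k'|.$$
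Let $H_n(\theta,z)=\mathbb EU_n$ for the initial state $z$ and inputs $\zeta(\theta,\xi_k)$. Using the same $\xi_k$ in both runs,
$$|H_n(\theta,z)-H_n(\theta',z')|\le C\vartheta^n|z-z'|+CL|\theta-\theta'|.\tag{16}$$
Since $H_{n+1}(\theta,z)=\mathbb EH_n(\theta,z_1)$, consecutive terms differ by at most $C\vartheta^n(|z|+\sigma)$. So $H_n$ converges to a limit $B(\theta)$ that does not depend on $z$, and
$$|H_n(\theta,z)-B(\theta)|\le C\vartheta^n(|z|+\sigma).$$
By (16), $B$ is $CL$-Lipschitz. For $z=0$, each coordinate of $U_n$ is an odd function of that coordinate's i.i.d. inputs. Symmetry therefore gives $B\equiv0$.

**The Poisson equation.** Put $V=\sum_{n\ge1}(H_n-B)$. Then $|V(\theta,z)|\le C(|z|+\sigma)$ and
$$V(\theta,z)=H_1(\theta,z)-B(\theta)+\mathbb EV(\theta,z_1).\tag{17}$$
Using $\min(x,y)\le\sqrt{xy}$,
$$|V(\theta,z)-V(\theta',z)|\le C\sum_n\min\big(L|\theta-\theta'|,\vartheta^n(|z|+\sigma)\big)\le C\sqrt{L|\theta-\theta'|(|z|+\sigma)}.$$

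Along the actual run, $\|z_t\|_2\le C\sigma$ by (2). Equation (17) gives
$$\mathbb E\langle G_t,U_t-B(\theta_t)\rangle=\mathbb E\langle G_t,V(\theta_t,z_{t-1})-V(\theta_t,z_t)\rangle.$$
Average over $t$ and shift the index in the first term. The two boundary terms contribute at most $C\sigma Q/\sqrt T\le CQZ$, because $\|G_t\|_2\le\sqrt T\,Q$. With $X_t=L\alpha_t|\hat g_t|(|z_t|+\sigma)$, each remaining term satisfies
$$\big|\langle G_{t+1},V(\theta_{t+1},z_t)\rangle-\langle G_t,V(\theta_t,z_t)\rangle\big|\le CX_t+C|G_t|\sqrt{X_t}.$$
Take $\eta_1\le\eta_0/\tau$, so that (10) and (12) hold. By Cauchy–Schwarz, $\bar{\mathbb E}X_t\le CJ\sqrt\varepsilon\le CZ^2$. Hence
$$\big|\bar{\mathbb E}\langle G_t,U_t-B(\theta_t)\rangle\big|\le CZ^2+CQZ.$$

**Descent.** Lemma C.1, (8) and (10) give $\|\omega\|_T\le CZ$. Insert $\hat g_t=G_t+U_t+\omega_t$ into (12). With $B_*=\sup_\theta|B(\theta)|$, this yields $Q^2\le(B_*+CZ)Q+CZ^2$. Thus $Q\le B_*+C(P+\sqrt\varepsilon)$. Since $P^2\le\eta_1Q^2/a$, a small enough $\eta_1$ completes the proof. ∎

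## E. The Closed Loop (Theorem 4.5 in main paper)

Fix a sample path and write $\|x\|_\alpha^2=\sum_{t\le T}\alpha_t|x_t|^2$. The steps are non-increasing, so neither a delay nor an exponential moving average increases this norm. With $e_t=(\beta_1/a)m_t$, Algorithm 2 satisfies the exact identity
$$e_t-e_{t-1}=r_t-u_t=g_t-\hat g_t.\tag{18}$$

**Stability.** Lemma 3.2 gives $\|u\|_\alpha\le\sqrt c\,\|r\|_\alpha$. From $r_t=\beta_1(g_t-m_{t-1})$ and $m_t=\beta_1m_{t-1}+a(g_t-u_t/\beta_1)$, we get
$$\|r\|_\alpha\le\beta_1(\|g\|_\alpha+\|m\|_\alpha),\qquad \|m\|_\alpha\le\|g\|_\alpha+\sqrt c\,(\|g\|_\alpha+\|m\|_\alpha).$$
Since $1-\sqrt c\ge(1-c)/2\ge\beta_1/2$, it follows that $\|g\|_\alpha+\|m\|_\alpha\le4\|g\|_\alpha/\beta_1$. Also $|r_t-u_t|\le|r_t|$. Therefore
$$\|e\|_\alpha\le\frac4a\|g\|_\alpha,\qquad \|g-\hat g\|_\alpha\le4\|g\|_\alpha,\qquad \|\hat g\|_\alpha\le5\|g\|_\alpha.$$
Summing $|e_t|^2-|e_{t-1}|^2\le2|e_t||g_t-\hat g_t|$ also gives $\alpha_T|e_T|^2\le32\|g\|_\alpha^2/a$.

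**A pathwise inequality.** Let $\Psi\ge0$ be $L$-smooth. Put $\Gamma_t=\nabla\Psi(\theta_t)$ and
$$\Sigma=\sum_{t\le T}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\Psi(\theta_t),\qquad \frac1{\alpha_0}:=0.$$
Smoothness gives
$$\sum_{t\le T}\langle\Gamma_t,\hat g_t\rangle\le\Sigma-\frac{\Psi(\theta_{T+1})}{\alpha_T}+\frac L2\|\hat g\|_\alpha^2.$$
By (18), summation by parts and $|\nabla\Psi|^2\le2L\Psi$,
$$\begin{aligned}\sum_{t\le T}\langle\Gamma_t,g_t-\hat g_t\rangle&=\langle\Gamma_{T+1},e_T\rangle-\sum_{t\le T}\langle\Gamma_{t+1}-\Gamma_t,e_t\rangle\\&\le\frac{\Psi(\theta_{T+1})}{\alpha_T}+\frac{L\alpha_T}2|e_T|^2+L\|\hat g\|_\alpha\|e\|_\alpha.\end{aligned}$$
Add the two inequalities. Since $12.5+16/a+20/a\le50/a$,
$$\sum_{t\le T}\langle\Gamma_t,g_t\rangle\le\Sigma+\frac{50L}a\sum_{t\le T}\alpha_t|g_t|^2.\tag{19}$$

**Convex case.** Take $\Psi(\theta)=|\theta-\theta^*|^2/2$, which is $1$-smooth. By convexity, the left side of (19) is at least $R(T)$. Part 1 follows from $\Sigma\le D^2/(2\alpha_T)$ and $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$.

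**Non-convex case.** Take $\Psi=f-f^*$. Taking expectations in (19) gives
$$T\mathcal G_T\le\frac\Delta{\alpha_T}+\frac{50L}a\sum_{t\le T}\alpha_t\,\mathbb E|g_t|^2.$$
Use $\mathbb E|g_t|^2\le\mathbb E|G_t|^2+\sigma^2$ and $50L\alpha_1/a\le1/2$ for the first bound of part 2. Use $|g_t|\le G_*$ for the second. ∎
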